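# A Vapnik–Červonenkis Dichotomy for Strong Mixing Arrays

Claude

*Autonomous unpublished manuscript*

## Summary

For independent observations, one combinatorial condition on a class of sets decides both the distribution-free uniform law of large numbers and the functional central limit theorem. This paper finds the corresponding condition for countable classes of sets and strong mixing triangular arrays. The condition bounds the length of certain expander-like configurations, which we call traps. If it holds, the empirical process is stochastically equicontinuous for every array that mixes at a polynomial rate determined by the class. If it fails, no rate of mixing guarantees even a uniform law of large numbers, and no rate guarantees stochastic equicontinuity for arrays with stationary rows. The proof uses neither bracketing nor coupling. It rests on the fact that a weakly dependent vector, conditioned on a rare but not too rare event, can be made weakly dependent again by further conditioning of polynomial cost.

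*Key words:* Strong mixing; Functional central limit theorem; Empirical process; Vapnik–Červonenkis class; Expander.

## 1 Introduction

The work of Vapnik & Červonenkis (1971), Dudley (1978), and Durst & Dudley (1981) divides countable classes of sets into two kinds. A class that shatters arbitrarily large finite sets admits no distribution-free uniform law of large numbers. Every other class, a VC class, satisfies the functional central limit theorem under independent sampling from any distribution.

Andrews & Pollard (1994) asked how much of the abstract theory survives dependence. They carried the bracketing method over to strong mixing triangular arrays. They doubted that the symmetrization method, on which the VC theory is built, could follow unless the problem could be reduced to independence.

Later work has respected that boundary. Under absolute regularity, where blocks can be coupled with independent copies, VC classes are well understood (Yu 1994; Arcones & Yu 1994; Rio 1998). Under strong mixing, the general functional central limit theorems known to us control the class by bracketing or a similar pointwise approximation. This is true, for example, of Ben Hariz (2005) and of the recent theorem of Dedecker, Kroll, Merlevède & Wendler (2026).

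We determine exactly which countable classes of sets have a distribution-free theory for strong mixing arrays. There is again a dichotomy, but the dividing line moves. It is described by the *trap index* of Definition 2.1. Algebraic classes of bounded degree have finite index, although their bracketing numbers can grow arbitrarily fast. Some classes of VC dimension two have infinite index.

One consequence can be stated without the definition. Suppose a countable class obeys the uniform law of large numbers for all arrays that mix at some prescribed rate, however fast. Then there is an exponent $A$ such that, for all arrays with mixing coefficients $O(d^{-A})$, the uniform error is of order $n^{-1/2}$ and the empirical process is stochastically equicontinuous. In particular, the functional central limit theorem holds for every stationary sequence with that rate.

Two limitations should be noted. The exponent $A$ depends on the index, and our bound for it is large. Also, the converse assertions concern arrays, whose distribution may change from row to row. We do not claim that infinite index produces a failure along a single stationary sequence.

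The results are stated in Section 2 and proved in Sections 3 and 4, with one construction deferred to the Appendix. Section 5 applies the criterion to examples. Section 6 discusses related work and open questions.

## 2 Definitions and Statement of Results

We write $\mathbb P$ for both probability and expectation, and identify sets with their indicator functions. Classes of sets or functions on the measurable space $S$ are nonempty and countable, with measurable members.

For random elements $Y$ and $Z$, let $\alpha(Y,Z)$ be the supremum of $|\mathrm{cov}(E,E')|$ over events $E\in\sigma(Y)$ and $E'\in\sigma(Z)$. Let $\rho(Y,Z)$ be the maximal correlation between square integrable functions of $Y$ and of $Z$. Then $\alpha\le\rho$, and
$$|\mathrm{cov}(a(Y),b(Z))|\le4\alpha(Y,Z)\|a\|_\infty\|b\|_\infty .$$
The factor 4 can be dropped when $a$ and $b$ take values in $[0,1]$.

For an array $\{\xi_{ni}:i\le n\}$ of random elements of $S$, let $\alpha(d)$ and $\rho(d)$ be the suprema, over $m$ and $n$, of these coefficients between $(\xi_{ni}:i\le m)$ and $(\xi_{ni}:i\ge m+d)$. The array is strong mixing if $\alpha(d)\to0$. It has *stationary rows* if each row is a segment of a strictly stationary sequence, which may depend on $n$.

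Let $\mu_n$ be the average of the marginal distributions in row $n$. The empirical process and its modulus over a class $\mathcal F$ are
$$\nu_nf=n^{-1/2}\sum_{i\le n}\bigl(f(\xi_{ni})-\mathbb Pf(\xi_{ni})\bigr),$$
$$\omega_n(\delta)=\sup\{|\nu_nf-\nu_ng|:\ f,g\in\mathcal F,\ \mu_n|f-g|\le\delta\}.$$
The *uniform law of large numbers* holds if $n^{-1/2}\sup_{\mathcal F}|\nu_nf|\to0$ in probability. *Stochastic equicontinuity* holds if
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\{\omega_n(\delta)>\epsilon\}=0\qquad\text{for each }\epsilon>0 .$$
This implies the same property for the larger seminorm $\sup_{n,i}\|f(\xi_{ni})\|_2$ used by Andrews & Pollard.

A *word* of length $k$ is a random element $X=(X_1,\dots,X_k)$ of $S^k$. For $1\le j<k$, the cut at $j$ separates the prefix $X_{\le j}$ from the suffix $X_{>j}$. Put
$$\alpha(X)=\max_j\alpha(X_{\le j},X_{>j}),\qquad \rho(X)=\max_j\rho(X_{\le j},X_{>j}).$$
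Given a class of sets $\mathcal C$, call a value $x$ of $X$ *$\lambda$-caught* if there are $C,D\in\mathcal C$, depending on $x$, such that
$$x_j\in C\setminus D\quad\text{and}\quad\mathbb P\{X_j\in C\triangle D\}\le\lambda\qquad\text{for every }j .$$

**Definition 2.1.** A *$k$-trap* for $\mathcal C$ is a word of length $k$ that takes finitely many values, has $\rho(X)\le1/k$, and is $(1/k)$-caught with probability one. The *trap index* of $\mathcal C$ is the smallest $k\ge2$ for which there is no $k$-trap. It is infinite if there is no such $k$.

Thus a trap is a finite weighted list of strings. At each cut, the bipartite graph joining prefixes to suffixes is a spectral expander, and yet every string fits inside the difference of two nearly equal members of $\mathcal C$. An initial segment of a trap is again a trap.

**Theorem 2.2.** *For a countable class of sets $\mathcal C$, the following are equivalent.*

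*(i) The trap index is finite.*

*(ii) For some $A<\infty$, stochastic equicontinuity holds for every array with $\alpha(d)=O(d^{-A})$.*

*(iii) The uniform law of large numbers holds for every strong mixing array.*

*(iv) For some strictly positive sequence $\{a(d)\}$, the uniform law of large numbers holds for every array with $\rho(d)\le a(d)$ for all $d\ge1$.*

*(v) For some strictly positive sequence $\{a(d)\}$, stochastic equicontinuity holds for every array with stationary rows and $\rho(d)\le a(d)$ for all $d\ge1$.*

The positive assertions come from a maximal inequality.

**Theorem 2.3.** *For $k\ge2$, $q\ge1$, and $0<\eta<1/2$, there is an $A=A(k,q,\eta)$ with the following property. If $\mathcal C$ has trap index at most $k$ and $\alpha(d)\le Bd^{-A}$ for all $d\ge1$, then*
$$\|\omega_n(\delta)\|_q\le c\max(\delta,1/n)^{1/2-\eta}\qquad\text{for all }n\text{ and }0\le\delta\le1 .$$
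*The constant $c$ depends only on $k$, $q$, $\eta$, and $B$.*

Because the bound is uniform, it extends to unbounded functions.

**Corollary 2.4 (Functional Central Limit Theorem).** *For $k\ge2$ and $p>2$, there is an $A=A(k,p)$ with the following property. Let $\mathcal F$ be a countable class of real functions with envelope $F$. Suppose that, for each real $t$, the sets $\{f>t\}$ with $f\in\mathcal F$ form a class of trap index at most $k$. If $\alpha(d)=O(d^{-A})$ and $\sup_n\mu_nF^p<\infty$, then*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\|\omega_n(\delta)\|_2=0 .$$
*If in addition the rows are initial segments of one stationary sequence, then $\nu_n$ converges in distribution in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process.*

## 3 Proof of Theorem 2.3

Chaining will reduce the problem to pairs of sets whose distance is a large negative power of $n$. We must then show that no such pair disagrees at many observations.

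The absence of traps says only that a weakly dependent word cannot be caught with probability *one*. To sum over all $k$-tuples of observations we need the probability to be *polynomially small*. Two lemmas close this gap. In both, $X$ is a word of length $k$ with finitely many values, events are sets of values, and $\mathbb P_G$ denotes conditioning on $G$.

**Lemma 3.1.** *Let $0<\epsilon\le1/2$ and $0<\theta\le1$, and put $\theta'=(\theta/e)^{\epsilon^{-2k}}$. If $\mathbb PH\ge\theta$ and $\alpha(X)\le(\epsilon\theta')^2$, then there is an event $G\subseteq H$ with $\mathbb PG\ge\theta'$ such that $\alpha(X)\le\epsilon$ under $\mathbb P_G$.*

*Proof.* Conditioning that removes dependence at one cut can create it at another. We therefore minimize a weighted sum over all the cuts.

Write $\mathrm{KL}_G(Y)$ for the Kullback–Leibler divergence of the law of $Y$ under $\mathbb P_G$ from its law under $\mathbb P$. Define
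$$\Psi_k(G)=\log(1/\mathbb PG),$$
$$\Psi_j(G)=\log(1/\mathbb PG)-\mathrm{KL}_G(X_{\le j})-\mathrm{KL}_G(X_{>j})\qquad\text{for }j<k,$$
and $\Phi(G)=\sum_{j=1}^k\epsilon^{2j}\Psi_j(G)$. The weights sum to less than 1 and divergences are nonnegative, so $\Phi(H)\le\log(1/\theta)$.

Mixing bounds $\Psi_j$ from below. For $j<k$, put $u=\mathbb P(G\mid X_{\le j})$ and $v=\mathbb P(G\mid X_{>j})$. Jensen's inequality and the covariance inequality give
$$-\Psi_j(G)=\mathbb P_G\log\frac{uv}{\mathbb PG}\le\log\frac{\mathbb P(uv)}{(\mathbb PG)^2}\le\log\Bigl(1+\frac{\alpha(X)}{(\mathbb PG)^2}\Bigr).$$
If $\mathbb PG\ge\epsilon\theta'$, the right side is at most $\log2$, and so $\epsilon^{2k}\Psi_k(G)\le\Phi(G)+1$. Consequently,
$$\mathbb PG\ge\epsilon\theta'\ \text{ and }\ \Phi(G)\le\log(1/\theta)\quad\text{imply}\quad\mathbb PG\ge\theta'.\tag{3.1}$$

Let $G$ minimize $\Phi$ among the subsets of $H$ with probability at least $\theta'$. Suppose that, for some $j$, a prefix event $E'$ and a suffix event $E$ have covariance greater than $\epsilon$ in absolute value under $\mathbb P_G$. Then both $G\cap E$ and $G\setminus E$ have probability at least $\epsilon\theta'$.

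Replace $G$ by one of these two parts, chosen according to $\mathbb P_G$. Let $h\le\log2$ be the entropy of the indicator of $E$, and let $\mathcal I$ denote mutual information, both under $\mathbb P_G$. The expected increase in $\Psi_k$ is $h$. The expected increase in $\mathrm{KL}_G(Y)$ is $\mathcal I(E;Y)$. For $i<k$, the expected change in $\Psi_i$ is therefore
$$h-\mathcal I(E;X_{\le i})-\mathcal I(E;X_{>i})\le\log 2 .$$

When $i\le j$, the event $E$ is determined by $X_{>i}$, so the change equals $-\mathcal I(E;X_{\le i})\le0$. When $i=j$, Pinsker's inequality gives $\mathcal I(E;X_{\le j})\ge\mathcal I(E;E')\ge2\epsilon^2$. Hence the expected change in $\Phi$ is at most
$$-2\epsilon^{2j+2}+(\log2)\sum_{i>j}\epsilon^{2i}<0 .$$
One of the two parts has a smaller value of $\Phi$ than $G$. By (3.1) its probability is at least $\theta'$, which contradicts minimality. $\square$

**Lemma 3.2.** *For each $k$ there is an $\epsilon=\epsilon(k)\in(0,1/2]$ with the following property. If $\alpha(X)\le\epsilon$, then there is an event $G$ with $\mathbb PG\ge1/2$ such that $\rho(X)\le1/k$ under $\mathbb P_G$.*

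*Proof.* We use Grothendieck's theorem (see Pisier 2012). If a real bilinear form in finitely many variables is bounded by $\|a\|_\infty\|b\|_\infty$, then it is bounded by $2\|a\|_{L^2(\pi)}\|b\|_{L^2(\pi')}$ for some probability vectors $\pi$ and $\pi'$.

Apply the theorem at each cut to the covariance divided by $4\epsilon$. Call a prefix or suffix exceptional if its mass under $\pi$ or $\pi'$ exceeds $\epsilon^{-1/2}$ times its probability. On either side of a cut, the exceptional values have total probability at most $\sqrt\epsilon$. For functions that vanish at the exceptional values,
$$|\mathrm{cov}(a,b)|\le8\sqrt\epsilon\,(\mathbb Pa^2\,\mathbb Pb^2)^{1/2}.\tag{3.2}$$

Delete every value of $X$ that has an exceptional prefix or suffix. This removes mass $m_0\le2k\sqrt\epsilon$. Next, whenever some prefix or suffix retains a positive fraction less than $1/(5k)$ of its original mass, delete the rest of that mass. Continue until no such step is possible.

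Each step removes at most $1/(4k)$ times the mass already deleted with that prefix or suffix. A value of $X$ has fewer than $2k$ prefixes and suffixes, and each is treated at most once. The total deleted mass $m$ therefore satisfies $m\le m_0+m/2$, so $m\le4k\sqrt\epsilon$.

Let $G$ be what remains. For small $\epsilon$ we have $\mathbb PG\ge1/2$. Under $\mathbb P_G$ we have $\alpha(X)\le\epsilon+3m\le13k\sqrt\epsilon$.

Fix a cut. Let $a$ and $b$ be functions of the surviving prefixes and suffixes, extended by zero, with $\mathbb P_Ga^2\le1$ and $\mathbb P_Gb^2\le1$. A surviving prefix or suffix has at most $5k$ times as much mass under $\mathbb P$ as under $\mathbb P_G$. Thus (3.2), applied to $|a|$ and $|b|$, gives
$$\mathbb P_G|ab|\le2\mathbb P|ab|\le50k^2\,\mathbb P_G|a|\,\mathbb P_G|b|+80k\sqrt\epsilon .\tag{3.3}$$
Put $a'=a\{|a|\le T\}$ and $a''=a-a'$, so that $\mathbb P_G|a''|\le1/T$. Split $b$ in the same way. Bound the covariance of $(a',b')$ by mixing, and those of $(a'',b)$ and $(a',b'')$ by (3.3). The result is
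$$|\mathrm{cov}_G(a,b)|\le52kT^2\sqrt\epsilon+102k^2/T+160k\sqrt\epsilon .$$
With $T=204k^3$ and $\epsilon$ small enough, the right side is at most $1/k$. $\square$

The next result takes the place of symmetrization.

**Lemma 3.3.** *For each $k$ there is an $M=M(k)\ge1$ with the following property. Suppose $\mathcal C$ has no $k$-trap and $0<\theta\le1/2$. Then every word $Y$ of length $k$ with $\alpha(Y)\le\theta^M$ satisfies*
$$\mathbb P\{Y\text{ is }\theta^M\text{-caught}\}\le\theta .$$

*Proof.* Take $\epsilon$ from Lemma 3.2 and $\theta'$ from Lemma 3.1. Choose $M$ so that
$$\theta^M\le\min\bigl((\epsilon\theta')^2,\ \theta'/(2k)\bigr)\qquad\text{for all }\theta\le1/2 .$$

Suppose the assertion fails. Since $\mathcal C$ is countable, finitely many pairs $(C,D)$ already catch $Y$ on an event $H$ of probability greater than $\theta$. Choose one point from each atom of the algebra generated by these sets, and let $X_j$ be the point representing $Y_j$. The word $X$ has finitely many values, it determines $H$, and $\alpha(X)\le\alpha(Y)$.

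The two lemmas, applied in turn, give an event $G\subseteq H$ with $\mathbb PG\ge\theta'/2$ such that $\rho(X)\le1/k$ under $\mathbb P_G$. Each of the chosen pairs satisfies
$$\mathbb P_G\{X_j\in C\triangle D\}\le\theta^M/\mathbb PG\le1/k\qquad\text{for every }j.$$
Thus $X$ is a $k$-trap under $\mathbb P_G$, a contradiction. $\square$

We also need the moment inequality of Andrews & Pollard (1994, Lemma 3.1), which they trace to Doukhan and Portal, in a form involving the average marginal. The proof is a small adaptation of theirs.

**Lemma 3.4.** *Let $Q\ge2$ be even, let $0<\eta<1$, and suppose $\sum_dd^{Q-2}\alpha(d)^\eta<\infty$. If $|h|\le1$ and $\mu_n|h|\le\delta$, then*
$$\mathbb P|n^{1/2}\nu_nh|^Q\le c\max(v,v^{Q/2}),\qquad\text{where }v=n\delta^{1-\eta}.$$
*The constant depends only on $Q$ and a bound for the series.*

*Proof.* Put $Z_i=(h(\xi_{ni})-\mathbb Ph(\xi_{ni}))/2$, $p_i=\mathbb P|h(\xi_{ni})|$, and $\alpha(0)=1$. Let $T_s$ be the sum of $|\mathbb PZ_{i_1}\cdots Z_{i_s}|$ over $i_1\le\dots\le i_s$.

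Split each product at its first largest gap, $g=i_{m+1}-i_m$. The covariance of the two factors is at most
$$\min(4\alpha(g),2p_{i_m})\le4\alpha(g)^\eta p_{i_m}^{1-\eta}$$
in absolute value. Given $m$, $i_m$, and $g$, there are at most $(1+g)^{s-2}$ tuples. By concavity, $\sum_ip_i^{1-\eta}\le v$. Hence
$$T_s\le\sum_{m=1}^{s-1}T_mT_{s-m}+cv\qquad\text{for }2\le s\le Q .$$
Since $T_1=0$, induction gives $T_s\le c\max(v,v^{s/2})$. Finally, $\mathbb P|\sum Z_i|^Q\le Q!\,T_Q$. $\square$

We now prove the theorem. Put $b=M(k+q)+1$, choose an even $Q\ge\max(q,4k^2b/\eta)$, and take $A=Q/\eta$. Then Lemma 3.4 applies. We may assume $\delta\ge1/n$. By adjusting $c$, we may also assume $n\ge\max(2,B)$.

*Small increments.* Let $\theta=n^{-k-q}$ and $d=\lceil n^\eta\rceil$. Then $\alpha(d)\le Bn^{-b}\le\theta^M$. If $\mu_n(C\triangle D)\le n^{-b}$, then every marginal in row $n$ gives $C\triangle D$ probability at most $n^{1-b}=\theta^M$.

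If such a set $C\setminus D$ contains $kd$ of the observations, it contains $k$ whose indices are at least $d$ apart. By Lemma 3.3, for each fixed choice of these indices, the probability that this happens for some pair is at most $\theta$. Outside an event of probability $n^k\theta=n^{-q}$, all such differences therefore contain fewer than $kd$ observations. It follows that
$$\|\omega_n(n^{-b})\|_q\le n^{-1/2}(kd+3)\le cn^{\eta-1/2}.\tag{3.4}$$

*Chaining.* The class $\mathcal C$ shatters no set of $k^2$ points. Otherwise $k$ independent uniform draws from that set would be a $k$-trap, with $C$ picking out the points drawn and $D$ picking out none.

By Haussler (1995), a class of VC dimension $V$ has $L^1$ covering numbers at most $e(V+1)(2e/\delta)^V$ under every probability measure. So there are subclasses $\mathcal C_m$, with at most $c2^{k^2m}$ members, that approximate every member of $\mathcal C$ within $2^{-m}$ in $L^1(\mu_n)$.

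Let $R_m$ be the maximum of $|\nu_nC-\nu_nD|$ over pairs from $\mathcal C_m\cup\mathcal C_{m+1}$ at distance at most $3\cdot2^{-m}$. Bounding $R_m^Q$ by the sum over pairs, we get from Lemma 3.4 that
$$\|R_m\|_Q\le c\,2^{2k^2m/Q}\max\bigl(n^{-1/2},2^{-m(1-\eta)/2}\bigr)\le c\bigl(n^{-1/2}2^{m\eta/(2b)}+2^{-m(1/2-\eta)}\bigr).$$
Let $m_0$ be the largest integer with $2^{-m_0}\ge\delta$, and $m_1$ the smallest with $2^{-m_1}\le n^{-b}$. Following each of two sets through its successive approximations gives
$$\omega_n(\delta)\le R_{m_0}+2\sum_{m_0\le m<m_1}R_m+2\omega_n(n^{-b}).$$
Sum the geometric series and use (3.4). The $L^q$ norm of the right side is at most $c(\delta^{1/2-\eta}+n^{\eta-1/2})$. $\square$

## 4 Proofs of Theorem 2.2 and Corollary 2.4

*The positive implications.* Theorem 2.3 shows that (i) implies (ii).

Under (i), Theorem 2.3 with $\delta=1$, together with Lemma 3.4 for one fixed set, gives constants $A$ and $c$ such that $\mathbb P\sup_{\mathcal C}|\nu_mC|\le c$ for every word of length $m$ whose $\alpha$ coefficient is at most $m^{-A}$. Given a strong mixing array and an integer $m$, choose $d$ with $\alpha(d)\le m^{-A}$. All but at most $md$ indices in a row can be divided into arithmetic progressions of length $m$ and step $d$. Hence
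$$n^{-1/2}\,\mathbb P\sup_{\mathcal C}|\nu_nC|\le cm^{-1/2}+md/n ,$$
which proves (iii).

Since $\alpha\le\rho$, (ii) implies (v) and (iii) implies (iv).

It remains to refute (iv) and (v) when the index is infinite. In that case, initial segments of long traps provide, for every $K$ and every $\lambda>0$, a word $X$ of length $K$ with finitely many values such that
$$\rho(X)\le\lambda\quad\text{and}\quad X\text{ is always }\lambda\text{-caught}.\tag{4.1}$$
Fix a strictly positive sequence $\{a(d)\}$.

*Failure of (iv).* Let row $n$ be a word as in (4.1), with $K=n$ and $\lambda=\min(1/2,a(1),\dots,a(n))$. The catching pair has $\nu_nC-\nu_nD\ge n^{1/2}/2$. Thus $n^{-1/2}\sup_{\mathcal C}|\nu_nC|\ge1/4$ for every outcome.

*Failure of (v).* The letters of a trap may have quite different distributions. Concatenating independent traps with a random phase would give stationarity, but the past and the future might both reveal the phase.

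Instead we give each time an independent random position in the word. A random sequence of length $n$ has increasing subsequences with length of order $n^{1/2}$ (Hammersley 1972), which is just enough to disturb $\nu_n$. We need to select such subsequences without passing information across any cut. The next lemma, proved in the Appendix, does so.

**Lemma 4.1.** *Let $K=4^L$ with $L\ge7$, and let $n=K^2$. Let $W_t=(J_t,U_t)$, for $t\in\mathbb Z$, be independent and uniform on $\{1,\dots,K\}\times[0,1]$. There is a system of links $s\to t$, with $s<t$, such that:*

*(a) each time has at most one incoming and one outgoing link, and $s\to t$ implies $J_s<J_t$;*

*(b) whether $s\to t$ is determined by $(W_s,\dots,W_t)$, through a rule invariant under time shifts;*

*(c) the expected number of times in $[1,n]$ with no outgoing link ending in $[1,n]$ is at most $c_0K$, for an absolute constant $c_0$.*

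Discard the links longer than $n$. The remaining links divide $\mathbb Z$ into chains, each with at most $K$ points. Let $s(t)$ be the first point of the chain containing $t$. Take $X$ as in (4.1), with $\lambda\le1/(4n)$ and $\lambda\le a(d)$ for all $d\le Kn$. Let $X^{(s)}$, for $s\in\mathbb Z$, be independent copies of $X$, independent of $W$. Put
$$\xi_t=X^{(s(t))}_{J_t}.$$
This is a shift-invariant function of the pairs $(W_s,X^{(s)})$ with $t-Kn\le s\le t$. The sequence is therefore stationary, and $\rho(d)=0$ for $d>Kn$.

We claim that $\rho(1)\le\lambda$. Let $Y$ and $Z$ be functions of $(\xi_t:t\le0)$ and $(\xi_t:t\ge1)$, each with unit variance. Given $W$, different chains carry independent words. By (a), each chain contributes part of a prefix to the past and part of the corresponding suffix to the future.

The Csáki–Fischer theorem (see Bradley 2005, Section 5) states that, for independent pairs $(Y_i,Z_i)$, the maximal correlation between $(Y_i)_i$ and $(Z_i)_i$ equals $\sup_i\rho(Y_i,Z_i)$. With the Cauchy–Schwarz inequality, it gives
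$$\mathbb P|\mathrm{cov}(Y,Z\mid W)|\le\lambda .$$

The conditional law of the past depends only on the $J_t$ with $t\le0$ and on the links among those times. By (b), $\mathbb P(Y\mid W)$ is a function of $(W_t:t\le0)$. Similarly, $\mathbb P(Z\mid W)$ is a function of $(W_t:t\ge1)$. These two conditional expectations are independent, which proves the claim. Thus $\rho(d)\le a(d)$ for every $d$.

By (c), with probability at least $1/2$, at most $2c_0K$ chains meet $[1,n]$. One of them then has at least $K/(2c_0)$ points in that interval. Choose such a chain as a function of $W$, and let $(C,D)$ catch its word. All its observations lie in $C\setminus D$, and $\mu_n(C\triangle D)\le\lambda$.

Given $W$ and this word, each observation on another chain falls in $D\setminus C$ with probability at most $\lambda$. With probability at least $1/2-n\lambda\ge1/4$, we therefore have
$$\omega_n(1/n)\ge\nu_nC-\nu_nD\ge\frac1{2c_0}-\frac1{4K}.$$
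Use these sequences for the rows $n=16^L$, and constant sequences for the other rows. Stochastic equicontinuity fails. This completes the proof of Theorem 2.2. $\square$

*Proof of Corollary 2.4.* Take $q=2$, and choose $\eta>0$ so that $\kappa=p(1/2-\eta)>1$. Take $A$ from Theorem 2.3. Let $\omega_{n,t}$ be the modulus for the class of level sets at $t$.

Any two of those sets differ only within $E_t=\{F\ge|t|\}$. If $\mu_nE_t\ge1/n$, apply Theorem 2.3 with $\delta=\mu_nE_t$. Otherwise use the inequality
$$\omega_{n,t}(1)\le|\nu_nE_t|+2n^{1/2}\mu_nE_t$$
and Lemma 3.4 with $Q=2$. In both cases,
$$\|\omega_{n,t}(1)\|_2\le c(\mu_nE_t)^{1/2-\eta}\le c(1+|t|)^{-\kappa}.\tag{4.2}$$

Now $f-g=\int(\{f>t\}-\{g>t\})\,dt$. If $\mu_n|f-g|\le\delta^2$, the levels at which the two sets are more than $\delta$ apart have Lebesgue measure at most $\delta$. Hence
$$\omega_n(\delta^2)\le\int\omega_{n,t}(\delta)\,dt+\Bigl(\delta\int\omega_{n,t}(1)^2\,dt\Bigr)^{1/2}.$$
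Take $L^2$ norms. The first assertion follows from Theorem 2.3, inequality (4.2), and dominated convergence.

For a stationary sequence with marginal $\mu$, the class $\mathcal F$ is totally bounded in $L^1(\mu)$. Indeed, truncation and rounding approximate its members by a fixed linear combination of finitely many level sets, each ranging over a VC class. Finite-dimensional convergence follows from Ibragimov (1962), whose theorem requires finite $p$th moments and $\sum\alpha(d)^{1-2/p}<\infty$; we increase $A$ if necessary. Theorem 10.2 of Pollard (1990) combines these two facts with stochastic equicontinuity to give the Gaussian limit. $\square$

## 5 Some Applications of the Criterion

*Bracketing at a single scale.* Suppose that, under every finitely supported probability measure, $\mathcal C$ can be covered by $N$ brackets $\{C:E\subseteq C\subseteq E'\}$ with $E'\setminus E$ of measure at most $1/8$. Then the index is finite.

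To see this, consider a $k$-trap with $k\ge4$, and take brackets for its average marginal. The catching pair forces the relative frequency of one of the $2N$ bounding sets to differ from its mean by at least $1/4$. Each relative frequency has variance at most $1/(2k)$. Chebyshev's inequality gives $k\le16N$.

The cutting lemma (see Chernikov & Starchenko 2018) supplies such brackets for semialgebraic sets of bounded complexity in a fixed Euclidean space.

*Classes with no bracketing bound.* Suppose $\mathcal C$ contains $S$, is closed under intersections, and has no strictly increasing chain with more than $r+1$ members. Over any countable field, the solution sets of polynomial systems of bounded degree in a fixed number of variables form such a class. We show that a $k$-trap must have $k\le(r+1)2^{r+1}$.

We may assume $k\ge2^{r+1}$. Call the smallest member of $\mathcal C$ containing a block of letters its hull. Bisect the first $2^{r+1}$ letters repeatedly. If the halves of a block have different hulls, one of these hulls is strictly smaller than the hull of the block. That cannot happen $r+1$ times in succession. So, for every outcome, the two halves of some dyadic block have equal hulls.

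Fix a block, let $E'$ and $E''$ be the hulls of its halves, and let $j$ be a position in the first half. For $E\in\mathcal C$, let $E_0$ be the intersection of $E$ with all $D\in\mathcal C$ such that $\mathbb P\{X_j\in E\setminus D\}\le1/k$. At most $r$ of these sets are needed to form the intersection, so $\mathbb P\{X_j\in E\setminus E_0\}\le r/k$.

If $E'=E$, the catching pair has $E\subseteq C$, and therefore $X_j\in E\setminus E_0$. Thus $p_E=\mathbb P\{E'=E\}\le r/k$. With $p'_E=\mathbb P\{E''=E\}$, the bound on maximal correlation gives
$$\mathbb P\{E'=E''\}\le\sum_E\Bigl(p_Ep'_E+k^{-1}\sqrt{p_Ep'_E}\Bigr)\le(r+1)/k .$$
There are fewer than $2^{r+1}$ blocks, which proves the assertion.

No bracketing condition covers all these classes. Consider a uniformly random line in the plane over a field with $s\ge4$ elements. The number of its points in a given set of uniform measure at most $1/2$ has mean and variance at most $s/2$. Such a set therefore contains at most a fraction $2/s$ of the lines, and at least $s/2$ brackets of measure $1/4$ are needed.

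Now mix the uniform distributions on the planes over rapidly growing finite subfields of the algebraic closure of $\mathbb F_2$, with weights $2^{-m}$. The bracketing numbers of the class of lines can be made to grow faster than any prescribed function. Nevertheless, Corollary 2.4 applies, with a mixing exponent that does not depend on the marginal.

*Boolean combinations.* Complements and inverse images clearly preserve finite index. So does taking pairwise intersections of members of two classes.

Indeed, under sufficiently fast polynomial mixing, Section 3 approximates each class by polynomially many sets. The errors are at most $1/n$ in measure and, with probability tending to one, involve $O(n^\eta)$ observations. The intersections inherit such an approximation. Lemma 3.4 with a large $Q$ gives (iv) for the intersections, and Theorem 2.2 then gives (i).

*A VC class with infinite index.* For each $k$, Lubotzky, Phillips & Sarnak (1988) provide finite regular graphs of girth at least $2k$ and arbitrarily large degree $r$, for which all nontrivial eigenvalues of the random walk have modulus at most $2r^{-1/2}$. Let $\mathcal C$ consist of the empty set and the vertex sets of paths with at most $k$ vertices.

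Two vertices are the ends of at most one such path. If three vertices lie on a path, every member of $\mathcal C$ containing the outer two also contains the middle one. The VC dimension is therefore at most two.

A stationary walk of length $k$ has $\rho(X)\le2r^{-1/2}$. With probability at least $1-k/r$ it never backtracks, and it is then $(k/r)$-caught. For large $r$, Lemma 3.3 with $\theta=1/4$ shows that a $k$-trap must exist. The disjoint union of these examples over $k$ has VC dimension two and infinite index.

## 6 Overview and Extensions

Andrews & Pollard stressed the role of probabilistic bounds for the increments of the empirical process. For a VC class under fast polynomial mixing, such bounds take the chaining down to any prescribed polynomial scale. Theorem 2.2 shows that traps are the only obstruction below that scale. It also shows that replacing strong mixing by $\rho$-mixing does not enlarge the collection of good classes.

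Adams & Nobel (2010) proved that a countable VC class obeys the uniform law of large numbers along every fixed stationary ergodic sequence. Karandikar & Vidyasagar (2002) obtained bounds that are uniform over absolutely regular processes with a common mixing rate. The last example of Section 5 is consistent with both results: its law changes with $n$, and its rows have no common rate of absolute regularity. Chen, Liang & Wang (2026) obtain VC bounds under Dobrushin's condition. Like us, they treat finite nets and rare disagreement sets separately, but they control the latter by comparison with independent draws.

Our results do not contain the bracketing theorems of Ben Hariz (2005) or Dedecker et al. (2026). Those theorems exploit a particular marginal distribution and cover many classes of infinite VC dimension. When a polynomial bracketing bound is available, the bracketing method also needs much weaker mixing rates than our general bound for $A$.

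Several ingredients have earlier sources. For two independent letters, Lemma 3.1 is a version of the fact that a dense bipartite graph contains a regular pair whose relative size is polynomial in the density (see Peng, Rödl & Ruciński 2002). The use of an entropy potential is in the spirit of Tao (2006). Our additions are the graded weights, which treat all cuts at once, and the lower bound for $\Psi_j$, which needs only strong mixing. For a single graph, Alon et al. (2010) used Grothendieck's inequality to pass from small discrepancy to a spectral bound after deleting exceptional vertices. The markers in the Appendix come from the winnowing rule of Schleimer, Wilkerson & Aiken (2003).

Two questions remain open. For fixed $q$ and $\eta$, our proof gives $A=k^{O(k)}$. We do not know whether the exponent must grow with the index, or whether $\sum\alpha(d)<\infty$ suffices for every class of finite index. Nor have we characterized the classes that satisfy the functional central limit theorem for each rapidly mixing stationary sequence separately. Finite index is sufficient for that property, but it may not be necessary.

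## Appendix: Proof of Lemma 4.1

We make links at levels $\ell=0,\dots,L-1$. Put $r_\ell=4^{\ell-7}K$. At level $\ell$, divide $\{1,\dots,K\}$ into *cells* of $4^\ell$ consecutive values. A time $t$ belongs to the cell containing $J_t$.

We maintain sets $O_\ell$ and $I_\ell$ of times still available for an outgoing and an incoming link, starting from $O_0=I_0=\mathbb Z$. They will have two properties.

(A) Whether $t\in O_\ell$ is determined by $W$ on $[t,t+r_\ell]$. Whether $t\in I_\ell$ is determined by $W$ on $[t-r_\ell,t]$.

(B) Within each cell, the points of $O_\ell$ can be paired off with those of $I_\ell$ so that each pair $(o,i)$ satisfies $o\le i\le o+r_\ell$.

Both hold at level zero. Fix $\ell<L$, and omit the subscript.

*Gates.* Call $t$ a *marker* if $U_t$ is the largest value of $U$ in some run of $r$ consecutive times containing $t$. Every run of $r$ times contains a marker. A marker is the maximum of a run of at least $r/2$ times that starts or ends at it, so a given time is a marker with probability at most $4/r$.

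A marker $t$ is a *gate* for a cell if the cell has no point of $O$ in $[t-r,t]$ and no point of $I$ in $[t,t+r]$. By (A), this is determined by $W$ on $[t-r,t+r]$.

If a cell has no point of $O$ in $(s,s+3r]$, then by (B) every marker in $(s+r,s+2r]$ is a gate for it. The time-reversed statement holds for $I$. In particular, each cell almost surely has infinitely many gates in both directions.

*The inductive step.* No pair from (B) straddles a gate. Between consecutive gates, a cell therefore has equally many points $o_1<\dots<o_m$ of $O$ and $i_1<\dots<i_m$ of $I$. They satisfy
$$o_h\le i_h\le o_h+r,\qquad o_{h+1}\le o_h+3r .$$
Whenever $m\ge1$, remove $o_m$ from $O$ and $i_1$ from $I$. The remaining points form $O_{\ell+1}$ and $I_{\ell+1}$. Pairing $o_h$ with $i_{h+1}$ establishes (B) with $r_{\ell+1}=4r$.

A point $o\in O$ remains exactly when the next point of $O$ in its cell occurs within $3r$, with no gate in between. The cell has no gate in $[o,o+r]$, so this can be decided from $W$ on $[o,o+4r]$. The argument for $I$ is symmetric. Thus (A) also persists.

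*Links.* Each removed point $o_m$ starts a route, which moves forward in time within its cell. On reaching a gate, the route jumps to the nearest higher cell having a gate at the same time, and moves forward from there. If there is no such cell, it dies. Once it has jumped, the route ends at the first point of $I$ that it meets in its current cell. That point is necessarily a removed point $i_1$. We link the start of the route to its end.

Jumps from different cells at the same time lead to different cells. A stretch between gates either passes an entering route through, when $m=0$, or absorbs any entering route and starts one of its own. By induction upward through the cells, at most one route enters and at most one leaves each stretch. Each time is removed at most once from $O$ and at most once from $I$, and every link leads to a higher cell. This proves (a).

A route from $o$ can end at $i$ only if all its jumps occur in $(o+r,i-r)$. This is because the cell of $o$ has no gate in $[o,o+r]$, and the cell of $i$ has none in $[i-r,i]$. The values of $W$ on $[o,i]$ determine all gates in $(o+r,i-r)$, all points of $O$ in $[o,i-r]$, and all points of $I$ in $[o+r,i]$. From these we can decide whether $o$ starts a route that jumps before time $i-r$, follow that route up to time $i-r$, and see whether it ends at $i$. This proves (b).

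*Counting the missing links.* A time in $[1,n]$ can lack an outgoing link within $[1,n]$ for three reasons. It may belong to $O_L$. Its route may die at a marker in $[1,n]$, which happens at most once per marker at each level. Or its route may still be under way just after time $n$, which happens at most twice per cell at each level. The expectation in (c) is therefore at most
$$n\,\mathbb P\{0\in O_L\}+\sum_{\ell<L}\bigl(4n/r_\ell+2K4^{-\ell}\bigr).$$
The sum is at most an absolute constant times $K$. It remains to show that $\mathbb P\{0\in O_L\}\le2/K$.

*Survival to the last level.* Suppose $0\in O_L$. Put $V_L=\{0\}$, and define sets $V_\ell\subseteq O_\ell$ downward as follows. Join each $v\in V_{\ell+1}$, by an edge of level $\ell$, to the next point of $O_\ell$ in its level $\ell$ cell. That point lies in $(v,v+3r_\ell]$. Let $V_\ell$ consist of $V_{\ell+1}$ together with these successors.

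Put $s_\ell=|V_\ell\setminus V_{\ell+1}|$. The successor of the last point of $V_{\ell+1}$ is new, so $s_\ell\ge1$. Also $s_{L-1}=1$. Thus
$$m:=|V_0|-1=\sum_{\ell<L}s_\ell\ge L .$$

Every point of $V_0$ is connected to $V_\ell$ by edges of levels below $\ell$. Following level $\ell$ edges forward from any point of $V_{\ell+1}$ leads to $V_\ell\setminus V_{\ell+1}$. Hence the edges of levels at most $\ell$ divide $V_0$ into at most $s_\ell$ components.

Build a spanning tree by adding edges in increasing order of level. It has $m$ edges, and fewer than $s_\ell$ of them have level greater than $\ell$. The sum of the levels of its edges is therefore at most $m$.

We bound the expected number of such trees rooted at time zero. There are at most $4^m$ shapes, and at most $\binom{2m}m\le4^m$ assignments of levels. For an edge of level $h$, there are at most $6r_h$ choices for the child, given the parent. The two times share a level $h$ cell with probability $4^h/K$. These probabilities multiply over the tree, because its vertices are distinct times.

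Each edge of level $h$ thus contributes a factor of at most $6\cdot4^{-7}\cdot16^h$, and
$$\mathbb P\{0\in O_L\}\le\sum_{m\ge L}\bigl(16\cdot16\cdot6\cdot4^{-7}\bigr)^m\le\sum_{m\ge L}4^{-m}\le2/K .\qquad\square$$

## Résumé

Nous établissons une dichotomie de type Vapnik–Červonenkis pour les classes dénombrables d'ensembles et les tableaux triangulaires fortement mélangeants. Si un certain indice combinatoire est fini, le processus empirique est stochastiquement équicontinu sous une vitesse de mélange polynomiale qui dépend de cet indice. Sinon, aucune vitesse ne garantit la loi uniforme des grands nombres, ni l'équicontinuité stochastique pour les tableaux à lignes stationnaires.
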